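\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf 1}
\newcommand{\cO}{\mathcal O}
\newcommand{\cG}{\mathcal G}
\newcommand{\Gn}{\mathbb G_n}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Functional Central Limit Theorem for the Trimmed Mean of Partially Observed Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The trimmed mean of a sample of partially observed curves averages the curves of largest integrated depth. Wang (2024) studied its pointwise strong consistency for Lipschitz curves and a fixed depth threshold. We find its limit distribution. With both the depth and the threshold estimated from the data, the trimmed mean converges at rate $\sqrt n$ in the supremum norm to an explicit Gaussian process, and the bootstrap gives asymptotically exact simultaneous confidence bands. Besides mild standing assumptions, which include the central limit theorem for untrimmed sums, we need one condition on the trimming level. It holds at almost every level if the depth has a density given the observation set, and at every level for large classes of Gaussian and contaminated Gaussian curves. We also prove uniform strong consistency without Lipschitz or anti-concentration assumptions, and show that consistency can fail under those assumptions if the depth has an atom.
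\end{abstract}

\textbf{Keywords:} Trimmed mean; Partially observed functional data; Integrated depth; Functional central limit theorem; Bootstrap

\section{Introduction}

\subsection{Background and Literature Review}

A trimmed mean discards a fixed proportion of the least central observations. On the real line its limit distribution was determined by Stigler (1973) \cite{Stigler}. In $\mathbb R^d$ centrality is measured by a data depth. D\"umbgen (1992) \cite{Dumbgen} and Mass\'e (2004) \cite{Masse04} obtained limit laws for smoothly weighted means, and Zuo (2006) \cite{Zuo} and Mass\'e (2009) \cite{Masse09} studied trimming by projection depth and by Tukey depth. Cholaquidis et al.\ (2025) \cite{CFMP} treated general depths in $\mathbb R^d$, using a density estimate and a smooth parametrization of the depth contours.

For curves, Fraiman and Muniz (2001) \cite{FM} introduced the integrated depth and the associated trimmed mean. El\'ias et al.\ (2023) \cite{EJPS} adapted the depth to curves that are recorded only on a random part of their domain. The sample depth itself is well understood. Nagy et al.\ (2016) \cite{NGOH} proved its uniform consistency, Nagy and Ferraty (2019) \cite{NF} gave rates, and El\'ias and Nagy (2024) \cite{EN} proved uniform consistency under partial observation. For partially observed curves, Gaussian limits are known for the ordinary mean (Kraus (2019) \cite{Kraus}) and for M-estimators computed separately at each time point (Park, Chen and Simpson (2020) \cite{PCS}). These estimators do not rank whole curves.

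The closest work is Wang (2024) \cite{Wang}, which defines the trimmed mean for partially observed curves. Its Theorem 3 asserts pointwise strong consistency at a fixed depth threshold, in particular under two assumptions taken from \cite{FM}:

\smallskip
\noindent\textbf{H1.} The paths of the process $X$ have a common Lipschitz constant.

\noindent\textbf{H2.} For some $c>0$, all $\eps>0$ and all $u$ with that Lipschitz constant, the expected time that $X$ spends between $u$ and $u+c\eps$ is less than $\eps/2$.
\smallskip

\noindent We know of no rate or limit distribution for this estimator, even for completely observed curves.

Our main result, Theorem~\ref{t:clt}, gives the rate, the limit process and the validity of the bootstrap, in the supremum norm and with a data-driven threshold. None of our theorems uses H1 or H2. They therefore cover rough curves, such as the Ornstein--Uhlenbeck paths simulated in \cite{Wang}, which violate H1.

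The difficulty is that trimming is discontinuous. About $\sqrt n$ curves have depth within $n^{-1/2}$ of the threshold, and the error of the sample depth decides which of them are kept. This affects the limit. The possible trimming regions form an infinite-dimensional family for which our assumptions give no entropy bound. We linearize the sample depth and approximate the resulting kernel by one of finite rank, a device familiar from degenerate U-statistics \cite{Serfling}. We then show that this changes the decision for only a small multiple of $\sqrt n$ curves. The approximating regions form a Vapnik--Chervonenkis (VC) class.

\subsection{Organization of the Paper}

Section 2 fixes the notation for depths. Section 3 defines the trimmed mean and states the limit theorems. Section 4 verifies their conditions in Gaussian and contaminated Gaussian models. The proofs are in the appendix.

\section{Functional Data Depth}

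\subsection{Data Depth}

We consider univariate depths of the form
\[
D(y,F)=\psi\big(F(y),F(y-)\big),
\]
where $F$ is a distribution function and $\psi$ is continuous on $[0,1]^2$. We put $\psi_0(u)=\psi(u,u)$. The three standard choices are Tukey's depth $\psi(u,v)=\min\{u,1-v\}$, the simplicial depth $2u(1-v)$, and the Fraiman--Muniz depth $1-|1/2-u|$.

\subsection{Partially Observed Integrated Functional Depth (POIFD)}

\subsubsection{Basic Setting}

Let $X$ be a random element of $C[0,1]$, and let $F_t$ be the distribution function of $X(t)$. The curve is recorded on a random set $\cO$, which is independent of $X$ and is a nonempty finite union of nondegenerate closed intervals. We assume that $Q(t)=\Pr(t\in\cO)$ is positive for almost every $t$. The sample $Z_i=(X_i,\cO_i)$, $i\le n$, consists of independent copies of $Z=(X,\cO)$.

We write $P$ for the law of $Z$, $P_n$ for the empirical measure and $\Gn=\sqrt n(P_n-P)$. Also $Pf=\int f\,dP$ and $P[f;B]=P(f\one_B)$. A generic value of $Z$ is $z=(x,o)$, and $\delta_t(z)=\one\{t\in o\}$. Lebesgue measure is $\lambda$, the supremum norm is $\|\cdot\|$, and the norm of $L^2[0,1]$ is $\|\cdot\|_2$. Constants $c,C>0$ may change from line to line.

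\subsubsection{Population Form}

Let $\phi$ be continuous on $[0,1]$ and positive on $(0,1]$. The POIFD of \cite{EJPS} is
\[
d(z)=\int_o D\big(x(t),F_t\big)\,w(t\mid o)\,dt,\qquad
w(t\mid o)=\frac{\phi(Q(t))}{\int_o\phi(Q(s))\,ds}.
\]
For complete curves this is the usual integrated depth.

\subsubsection{Sample Form}

Let $q_n(t)=P_n\delta_t$, and let $F_{n,t}$ be the empirical distribution function of the values observed at time $t$. The sample depth $d_n$ is obtained from $d$ by replacing $Q$ and $F_t$ with $q_n$ and $F_{n,t}$. We evaluate it only at sample points, where it is always defined.

\section{The Trimmed Mean and Its Limit Theorems}

\subsection{Definition}

Fix $\alpha\in(0,1)$. Let $\omega_i=1$ for the $n-\lfloor n\alpha\rfloor$ indices with the largest $d_n(Z_i)$, with ties broken by index, and let $\omega_i=0$ otherwise. With the convention $0/0=0$, the trimmed mean is
\[
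\hat\mu_n(t)=\frac{\sum_{i}\omega_i\,\delta_t(Z_i)X_i(t)}{\sum_{i}\omega_i\,\delta_t(Z_i)}.
\]
The \emph{fixed-threshold version}, which is the one treated in the proofs of \cite{Wang}, uses $\omega_i=\one\{d_n(Z_i)\ge\beta\}$ for a constant $\beta$.

Call the level $\alpha$ \emph{attained} if some set $A$ of the form $\{d\ge\beta\}$ or $\{d>\beta\}$ has probability $1-\alpha$. Every level is attained if $d(Z)$ has no atoms. The population trimmed mean is then
\[
\mu(t)=\frac{P[\delta_t\,x(t);A]}{p(t)},\qquad p(t)=P[\delta_t;A].
\]
Throughout, $T\subset[0,1]$ is a finite union of closed intervals and points with $\inf_Tp>0$.

\subsection{Strong Consistency Results}

\begin{theorem}\label{t:cons}
If $\alpha$ is attained and $E\sup_T|X|<\infty$, then
\[
\sup_{t\in T}|\hat\mu_n(t)-\mu(t)|\to0\quad\text{a.s.}
\]
The same holds for the fixed-threshold version, with $A=\{d\ge\beta\}$, if $P(d=\beta)=0$.
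\end{theorem}

The condition on atoms cannot be dropped, and it does not follow from H1 and H2.

\begin{proposition}\label{p:atom}
Let $\Lambda(s)=2\operatorname{dist}(s,\mathbb Z)$ and $X(t)=\Lambda(t+U)$, where $U$ is uniform on $[0,1]$. Take $\cO=[0,1]$, Tukey's depth and $\alpha=1/2$. Then H1 and H2 hold, but $\hat\mu_n(0)$ converges in distribution to a nonconstant random variable. So does the fixed-threshold version with $\beta=1/4$.
\end{proposition}

Thus Theorem 3 of \cite{Wang} needs an additional hypothesis such as $P(d=\beta)=0$, which the last step of its proof uses implicitly.

\subsection{Asymptotic Normality Results}

Put $\kappa(o)^2=\int_o w(t\mid o)Q(t)^{-1}dt$, so that $\kappa\ge1$. In place of H1 and H2 we assume the following.

\smallskip
\noindent\textbf{H3.} The function $\psi$ is Lipschitz, and $\psi_0$ is continuously differentiable outside a finite set $K$. Also $\phi\in C^1[0,1]$ and $\phi(q)\ge cq$.

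\noindent\textbf{H4.} $F_t$ is continuous for almost every $t$, $E\|X\|^2<\infty$, and $E\kappa(\cO)^2<\infty$.

\noindent\textbf{H5.} The classes $\{\delta_t:t\in T\}$ and $\{\delta_t\,x(t):t\in T\}$ are $P$-Donsker.
\smallskip

H3 holds for the three standard depths, with $K=\{1/2\}$, and for $\phi(q)=q$ or $\phi\equiv1$. The condition on $\kappa$ holds if $\inf Q>0$. It also holds if $\lambda(\cO)\ge c$, because then $w\le C$, and $E\int_\cO Q^{-1}=1$.

H5 says that the numerator and denominator of the \emph{untrimmed} mean satisfy the central limit theorem on $T$. Given H4, it is automatic for finite $T$. It holds for every $T$ if the number of intervals in $\cO$ is bounded and $X$ satisfies the central limit theorem in $C[0,1]$; see (F1) in the appendix.

Let $\mathcal X_0$ be the set of $x\in C[0,1]$ such that $F_t(x(t))\notin K$ for almost every $t$, and let $\mathcal Z_0=\mathcal X_0\times\{o:\kappa(o)<\infty\}$. Under H4, $P(\mathcal Z_0)=1$. Put
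\[
G(z)=1+\|x\|,\qquad V(z)=\kappa(o)^2G(z).
\]
Then $PV<\infty$ by independence. A \emph{test function} is a measurable function $f$ on $\mathcal Z_0$ that is continuous in $x$ for each $o$ and satisfies $|f|\le CV$ for some $C$.

\begin{definition}[Regular level]
The level $\alpha$ is regular if there are a number $\beta$ with $P(d\le\beta)=\alpha$ and a nonzero measure $\nu$ on $\mathcal Z_0$ with $\nu V<\infty$ such that, for every test function $f$, the map $b\mapsto P[f;d\le b]$ has derivative $\nu f$ at $\beta$.
\end{definition}

In words, the depth has a positive density $\nu1$ at the single point $\beta$, and $\nu/\nu1$ is the law of an observation whose depth is $\beta$. A regular level is attained, with $A=\{d\ge\beta\}$.

\subsubsection{The Case of a Regular Level}

For $z\in\mathcal Z_0$ write $u_t=F_t(x(t))$. The influence of an observation $z'=(x',o')$ on the depth of $z$ is
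\begin{align*}
k(z,z')=\int_o\Big[&\psi_0'(u_t)\frac{\delta_t(z')}{Q(t)}\big(\one\{x'(t)\le x(t)\}-u_t\big)\\
&+\frac{\phi'(Q(t))}{\phi(Q(t))}\big(\psi_0(u_t)-d(z)\big)\big(\delta_t(z')-Q(t)\big)\Big]w(t\mid o)\,dt.
\end{align*}
Let $g_t(z)=\delta_t(z)(x(t)-\mu(t))$ and $\bar g_t=\nu g_t/\nu1$, and define
\[
I_t(z')=\frac1{p(t)}\Big[g_t(z')\one_A(z')-\bar g_t\big(\one_A(z')-1+\alpha\big)+\int\big(g_t(z)-\bar g_t\big)k(z,z')\,\nu(dz)\Big].
\]
The first term would be present even if $A$ were known. The second is due to estimating the threshold, and the third to estimating the depth.

Let $\hat\mu_n^*$ be the trimmed mean of $n$ draws with replacement from $Z_1,\dots,Z_n$, with all depths recomputed.

\begin{theorem}\label{t:clt}
Assume H3--H5 and let $\alpha$ be regular.
\begin{enumerate}
\item[(a)] We have
\[
\sup_{t\in T}\Big|\sqrt n\big(\hat\mu_n(t)-\mu(t)\big)-\frac1{\sqrt n}\sum_{i=1}^nI_t(Z_i)\Big|\to0\quad\text{in probability}.
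\]
The process $\sqrt n(\hat\mu_n-\mu)$ converges weakly in $\ell^\infty(T)$ to a tight centred Gaussian process $\mathbb B$ with covariance $P(I_sI_t)$. The same holds for the fixed-threshold version, with $\bar g_t$ replaced by $0$.
\item[(b)] Conditionally on the data, $\sqrt n(\hat\mu_n^*-\hat\mu_n)$ converges weakly to $\mathbb B$ in probability. If $\mathbb B\not\equiv0$, $a\in(0,1)$, and $c_n^*$ is the conditional $(1-a)$-quantile of $\sup_T|\hat\mu_n^*-\hat\mu_n|$, then
\[
\Pr\big(|\hat\mu_n(t)-\mu(t)|\le c_n^*\text{ for all }t\in T\big)\to1-a.
\]
\end{enumerate}
\end{theorem}

The band in (b) requires no estimate of $\nu$ and no smoothing parameter.

\subsubsection{The Case of Almost Every Level}

\begin{theorem}\label{t:ae}
Assume H3 and H4. If $d(X,o)$ has a Lebesgue density for almost every value $o$ of $\cO$, then Lebesgue-almost every $\alpha\in(0,1)$ is regular.
\end{theorem}

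No smoothness of the density is needed. Exceptional levels can occur. For completely observed constant curves with a continuous distribution and Tukey's depth, $d(Z)$ is uniform on $[0,1/2]$, and $\hat\mu_n$ is the classical mean trimmed by $\alpha/2$ on each side. Its limit is not normal if the quantile function jumps at $\alpha/2$ \cite{Stigler}. So regularity cannot be omitted from Theorem~\ref{t:clt}, and ``almost every'' cannot be replaced by ``every'' in Theorem~\ref{t:ae}.

\section{Gaussian and Contaminated Gaussian Models}

\subsection{Model Setup}

Let $D$ be one of the three standard depths, and let $\phi$ be as in H3. Let $X=Y+S$, where $Y$ and $S$ are independent random elements of $C[0,1]$ and $Y$ is centred Gaussian. We consider three models.

\smallskip
\noindent\textbf{N1.} $S$ is deterministic, and $\operatorname{Var}Y(t)>0$ for almost every $t$.

\noindent\textbf{N2.} $S$ is deterministic, $E(Y(t)-Y(s))^2\le C|t-s|^\gamma$ for some $\gamma\in(0,1]$, and the covariance matrix of $Y$ at any finite set of distinct times is nonsingular.

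\noindent\textbf{N3.} $Y$ is a stationary Ornstein--Uhlenbeck process, and $S$ is any process whose supremum norm and Lipschitz constant are bounded by a constant.
\smallskip

Model N3 contains the clean model $M_1$ and the contaminated models $M_2$ and $M_3$ of \cite{Wang}, for any fixed value of their covariance parameter.

\subsection{Results and Analysis}

\begin{theorem}\label{t:gauss}
\begin{enumerate}
\item[(a)] In N1 and N3 every level is attained. If $E\kappa(\cO)^2<\infty$, almost every level is regular.
\item[(b)] In N2 and N3, if $\lambda(\cO)\ge c>0$ almost surely, every level $\alpha\in(0,1)$ is regular.
\item[(c)] In all three models, $\inf_TQ>0$ implies $\inf_Tp>0$, and H5 holds if the number of intervals in $\cO$ is bounded.
\end{enumerate}
\end{theorem}

Suppose, for example, that each curve from N2 or N3 is observed on a bounded number of intervals whose total length is bounded below. Then Theorems~\ref{t:cons} and~\ref{t:clt} apply at every trimming level, on every $T$ where $Q$ is bounded away from zero. If the law of $X$ is symmetric about a curve $m$, as in N1, $M_1$ and $M_2$, then $d(2m-x,o)=d(x,o)$ and hence $\mu=m$. The bootstrap band then covers the true centre.

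Our results concern continuous curves recorded on whole intervals. We do not treat discretization error or curves with jumps.

\appendix
\section{Proofs of the Limit Theorems}

\subsection{Proof of Theorem 1}

Let $\cG_0=\{\delta_t,\ \delta_t\,x(t):t\in T\}$ and $G_T(z)=1+\sup_T|x|$.

\begin{lemma}\label{l:br}
Let $\pi$ be a measure with $\pi G_T<\infty$, and let $\eps>0$. There are finitely many $g_l\in\cG_0$ and functions $0\le\Delta_l\le2G_T$, continuous in $x$, such that $\pi\Delta_l\le\eps$ and every $g\in\cG_0$ satisfies $|g-g_l|\le\Delta_l$ for some $l$.
\end{lemma}

\begin{proof}
For $J\subset T$ let $\Delta_J(z)$ be the oscillation of $t\mapsto\delta_t(z)x(t)$ on $J$. It is continuous in $x$. Since $o$ is a finite union of intervals, $t\mapsto\delta_t(z)x(t)$ has one-sided limits everywhere. By dominated convergence, each $t$ has an $\eta>0$ such that $\pi\Delta_J\le\eps$ for $J=T\cap(t-\eta,t)$, $J=\{t\}$ and $J=T\cap(t,t+\eta)$. Cover $T$ by finitely many such neighbourhoods and choose one point in each nonempty $J$. The functions $\delta_t$ are treated in the same way.
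\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cons}]
The $L^1(o)$ distance between the sample and population weights is at most $2\int_o|\phi(q_n)/\phi(Q)-1|\,w$. Hence, at a sample point $z$,
\begin{equation}\label{e:basic}
|d_n(z)-d(z)|\le\int_o\Big(|D(x(t),F_{n,t})-D(x(t),F_t)|+C\Big|\frac{\phi(q_n(t))}{\phi(Q(t))}-1\Big|\Big)w(t\mid o)\,dt.
\end{equation}
We first argue as in the consistency theory of integrated depths \cite{NGOH,EN}. For almost every $t$, almost surely, $q_n(t)\to Q(t)$ and $\sup_y|F_{n,t}(y)-F_t(y)|\to0$. By Fubini's theorem, uniform continuity of $\psi$ and bounded convergence, \eqref{e:basic} is at most $\rho_n/\int_o\phi(Q)$, where $\rho_n$ does not depend on $z$ and tends to $0$ a.s. Depths are bounded, so $\limsup P_n|d_n-d|\le C\Pr(\int_\cO\phi(Q)<\eta)$ for every $\eta>0$. Thus $P_n|d_n-d|\to0$ a.s.

Put $a_i=\one_A(Z_i)-\omega_i$. The strong law gives $\sum a_i=o(n)$. If $b_n$ is the smallest retained sample depth, then $a_i(d_n(Z_i)-b_n)\le0$, while $a_i(d(Z_i)-\beta)=|a_i||d(Z_i)-\beta|$. Therefore
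\[
\sum_i|a_i||d(Z_i)-\beta|\le nP_n|d_n-d|+|b_n-\beta|\Big|\sum_ia_i\Big|=o(n).
\]
Since $P(0<|d-\beta|\le\eta)\to0$ as $\eta\downarrow0$, only $o(n)$ indices with $d(Z_i)\ne\beta$ have $a_i\ne0$. The nonzero $a_i$ with $d(Z_i)=\beta$ all have the same sign, and $\sum a_i=o(n)$. Hence $\sum|a_i|=o(n)$ a.s. For the fixed-threshold version this conclusion is immediate, because $a_i\ne0$ implies $|d-\beta|\le|d_n-d|$ at $Z_i$.

For every $M$ we have $n^{-1}\sum|a_i|G_T(Z_i)\le Mn^{-1}\sum|a_i|+P_n[G_T;G_T>M]$, so the left side tends to $0$ a.s. Lemma~\ref{l:br} with $\pi=P$ and the strong law give $\sup_{\cG_0}|(P_n-P)(g\one_A)|\to0$ a.s. So the numerator and denominator of $\hat\mu_n$, divided by $n$, converge uniformly on $T$ to $p\mu$ and $p$. Since $\inf_Tp>0$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem 2}

We treat the original and the bootstrap sample together. Until the proof of part (b), $Z_1,\dots,Z_n$ denotes either one, $P_n$ is its empirical measure, $\Gn=\sqrt n(P_n-P)$, and probabilities are unconditional. In both cases the sample is exchangeable with marginal law $P$. Let $E_z$ denote expectation given $Z_1=z$. We use three facts.

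\smallskip
\noindent\textbf{(F1)} \emph{If $\mathcal F$ is Donsker with envelope $G\in L^2(P)$, and $\mathcal C$ is a VC class of sets measurably indexed by a Euclidean parameter, then $\{f\one_B:f\in\mathcal F,B\in\mathcal C\}$ is Donsker.}

Indeed, $\{G\one_B\}$ is a VC-subgraph class with square-integrable envelope, hence Donsker \cite[Theorems 2.5.2 and 2.6.7]{VW}. Moreover $f\one_B=\max\{-G\one_B,\min\{f,G\one_B\}\}$, and pairwise sums, minima and maxima of Donsker classes with integrable envelopes are Donsker \cite[Theorem 2.10.6]{VW}. The sets $\{o:t\in o\}$ form a VC class when the number of intervals is bounded, so this also gives the sufficient condition for H5 stated in Section 3.3.

\smallskip
\noindent\textbf{(F2)} \emph{If $\mathcal F$ is Donsker, then $\sup_{\mathcal F}|\Gn f|=O_P(1)$. If also $\eps_n\to0$, then $\Gn(f-f')=o_P(1)$ uniformly over $f,f'\in\mathcal F$ with $P(f-f')^2\le\eps_n$.}

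For the bootstrap sample, split $\Gn$ into the original empirical process and the bootstrap empirical process. Over a Donsker class the latter converges, conditionally in probability, to the same limit as the former (\cite{GZ}; \cite[Theorem 3.6.1]{VW}).

\smallskip
\noindent\textbf{(F3)} \emph{If $f$ is bounded and $Pf=0$, then}
\[
E(P_nf)^2\le\frac{2Pf^2}{n},\qquad E_z(P_nf)^2\le\frac{2Pf^2}{n}+\frac{5f(z)^2}{n^2}.
\]

For the bootstrap sample, condition on the resampled indices. The squared multiplicities have expected sum at most $2n$. The multiplicity of the first draw is $1+\mathrm{Bin}(n-1,1/n)$, with second moment at most $5$.

\smallskip
Put $H_n(z)=\sqrt nP_nk(z,\cdot)$. Fix a continuous function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

\begin{lemma}\label{l:lin}
Under H3 and H4, the following hold for all $z\in\mathcal Z_0$.
\begin{enumerate}
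\item[(a)] $Pk(z,\cdot)=0$, $|k(z,\cdot)|\le C\kappa^2$ and $\|k(z,\cdot)\|_{L^2(P)}\le C\kappa$. The map $x\mapsto k(z,\cdot)$ is continuous from $\mathcal X_0$ to $L^2(P)$.
\item[(b)] $nE_z(d_n(z)-d(z))^2\le C\kappa^2$.
\item[(c)] There are test functions $0\le r_\eta\le1$, tending to $0$ pointwise as $\eta\downarrow0$, and integers $n(\eta)$ not depending on $z$, such that
\[
E_z\min\big\{1,\big|\sqrt n(d_n(z)-d(z))-H_n(z)\big|\big\}\le r_\eta(z)\qquad(n\ge n(\eta)).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) As a function of $z'$, the bracket in the definition of $k$ is centred and bounded by $C/Q(t)$. Its $L^2(P)$ norm is at most $CQ(t)^{-1/2}$, and $\int_oQ^{-1/2}w\le\kappa$. If $x_j\to x$ in $\mathcal X_0$, the brackets converge in $L^2(P)$ for almost every $t$, because $F_t$ is continuous and $u_t\notin K$. Dominated convergence gives the continuity.

(b) Fix $t\in o$ with $F_t$ continuous, $Q=Q(t)>0$ and $u=u_t\notin K$. Let
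\[
\xi_0=\frac{q_n(t)-Q}{Q},\qquad
\xi_1=\frac1{nQ}\sum_i\delta_t(Z_i)\big(\one\{X_i(t)\le x(t)\}-u\big).
\]
Define $\xi_2$ like $\xi_1$ with a strict inequality, and put $\xi=|\xi_0|+|\xi_1|+|\xi_2|$. By (F3),
\begin{equation}\label{e:xi}
(E_z\xi^2)^{1/2}\le C\big((nQ)^{-1/2}+(nQ)^{-1}\big),\qquad E_z|\xi_1-\xi_2|\le C(nQ)^{-1}.
\end{equation}
We have $F_{n,t}(x(t))=u+\xi_1/(1+\xi_0)$ and $F_{n,t}(x(t)-)=u+\xi_2/(1+\xi_0)$. Both are within $2\xi$ of $u$: this follows from the formulas if $\xi\le1/2$, and is trivial otherwise. By H3, $|\phi(q_n)/\phi(Q)-1|\le C\xi$. So \eqref{e:basic} gives $|d_n(z)-d(z)|\le C\Xi$, where $\Xi=\int_o\xi w$. By Minkowski's inequality,
\[
(E_z\Xi^2)^{1/2}\le C(\kappa/\sqrt n+\kappa^2/n).
\]
This proves (b) if $\kappa\le\sqrt n$. Otherwise (b) holds because depths are bounded.

(c) Define $R=R(t)$ by
\begin{align*}
\big(D(x(t),F_{n,t})-d(z)\big)\frac{\phi(q_n)}{\phi(Q)}
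={}&\psi_0(u)-d(z)+\psi_0'(u)\xi_1\\
&+\big(\psi_0(u)-d(z)\big)\frac{Q\phi'(Q)}{\phi(Q)}\xi_0+R.
\end{align*}
Integrate against $w$ over $o$. The right side gives $P_nk(z,\cdot)+\int_oRw$. The left side gives $(d_n(z)-d(z))\int_o\{\phi(q_n)/\phi(Q)\}w$. Hence
\[
|d_n(z)-d(z)-P_nk(z,\cdot)|\le\int_o|R|w+C\Xi^2,\qquad \sqrt nE_z\Xi^2\le C\kappa^4/\sqrt n.
\]
The bounds in (b) show that $|R|\le C\xi$, so $\sqrt nE_z|R|\le C/Q$ always. Suppose now that $Q\ge\eta$ and $\operatorname{dist}(u,K)\ge\eta$. Since $\psi$ is Lipschitz, Taylor's formula for $\psi_0$ and $\phi$ gives
\[
|R|\le\xi\,\varpi_\eta(\xi)+C|\xi_1-\xi_2|,
\]
where $\varpi_\eta$ is a bounded function, not depending on $z$ or $t$, that tends to $0$ at $0$. By \eqref{e:xi} and the Cauchy--Schwarz inequality, $\sqrt nE_z|R|\to0$ uniformly over such $z$ and $t$. Thus (c) holds with
\[
r_\eta(z)=\min\Big\{1,\ \eta\kappa^4+C\int_o\chi\Big(\frac{\min\{Q(t),\operatorname{dist}(u_t,K)\}}{\eta}\Big)\frac{w(t\mid o)}{Q(t)}\,dt\Big\}.
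\]
By dominated convergence, $r_\eta$ is continuous in $x$ and tends to $0$ on $\mathcal Z_0$.
\end{proof}

For the rest of this subsection assume H3--H5 and let $\alpha$ be regular. Put
\[
s_n=\sqrt n(d-\beta),\qquad \hat s_n=\sqrt n(d_n-\beta),\qquad \cG=\cG_0\cup\{1,G\}.
\]
The members of $\cG$ are test functions. For every test function $f$, bounded interval $J$ and $\eps>0$, regularity gives
\begin{equation}\label{e:strip}
\sqrt nP[f;s_n\in J]\to\lambda(J)\,\nu f,\qquad P[V;|d-\beta|\le\eps]\le C\eps.
\end{equation}
The first statement follows from the definition for $J=(a,b]$, and for other intervals by monotonicity applied to $f^+$ and $f^-$. The second follows from differentiability at $\beta$ and $PV<\infty$.

\begin{lemma}\label{l:fin}
Let $\mathcal H$ be a uniformly bounded subset of a finite-dimensional space of bounded test functions. Uniformly in $g\in\cG$ and $h\in\mathcal H$,
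\[
\sqrt nP_n\big[g(\one\{s_n+h\ge0\}-\one_A)\big]=\nu(gh)+o_P(1).
\]
\end{lemma}

\begin{proof}
Choose $R$ with $|h|\le R-1$ on $\mathcal H$. The set $A$ and all the sets $\{s_n+h\ge0\}$ are nonnegativity sets of functions in the span of $1$, $d$ and $\mathcal H$, so they lie in one VC class. They differ from $A$ only on $\{|s_n|\le R\}$, and $P[G^2;|s_n|\le R]\to0$. By (F1) and (F2), we may replace $P_n$ with $P$.

First fix $h$ and a test function $g\ge0$. The difference of the indicators equals $\one\{-h\le s_n<R\}-\one\{0\le s_n<R\}$. Take a finite continuous partition of unity $(\pi_l)$ on the range of $h$, with $\pi_l$ supported in $[a_l-\eps,a_l+\eps]$. Where $\pi_l(h)>0$,
\[
\one\{-a_l+\eps\le s_n<R\}\le\one\{-h\le s_n<R\}\le\one\{-a_l-\eps\le s_n<R\}.
\]
Apply \eqref{e:strip} to the test functions $g\pi_l(h)$, sum over $l$, and let $\eps\downarrow0$. This gives the limit $\nu(gh)$. Signed $g$ follow by linearity.

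For uniformity, use Lemma~\ref{l:br} with $\pi=\nu$ and a finite $\eps$-net of $\mathcal H$ in the supremum norm. Replacing $(g,h)$ with its approximant $(g_l,h')$ changes the left side by at most
\[
\sqrt nP[\Delta_l;|s_n|\le R]+\sqrt nP[G;-\eps\le s_n+h'<\eps].
\]
By the case already proved, this tends to $2R\,\nu\Delta_l+2\eps\,\nu G\le C\eps$. The right side also changes by at most $C\eps$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{l:main}
For every $L>0$, uniformly in $|b|\le L$ and $g\in\cG$,
\[
\sqrt nP_n\big[g(\one\{\hat s_n\ge b\}-\one_A)\big]=\nu\big(g(H_n-b)\big)+o_P(1).
\]
\end{lemma}

\begin{proof}
Let $(e_j)$ be an orthonormal basis of the centred functions in $L^2(P)$, with each $e_j$ bounded. Put
\[
h_{N,j}(z)=\one\{\kappa(o)\le N\}\langle k(z,\cdot),e_j\rangle,\qquad
k_N(z,z')=\sum_{j\le N}h_{N,j}(z)e_j(z').
\]
Let $\sigma_N(z)=\|(k-k_N)(z,\cdot)\|_{L^2(P)}$ and $H_{n,N}(z)=\sqrt nP_nk_N(z,\cdot)$. By Lemma~\ref{l:lin}(a), the $h_{N,j}$ are bounded test functions, $\sigma_N\le C\kappa$ is a test function, and $\sigma_N\to0$ pointwise. Thus $\nu(G\sigma_N)\to0$. By (F3),
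\begin{equation}\label{e:tail}
E\,\nu(G|H_n-H_{n,N}|)\le2\nu(G\sigma_N).
\end{equation}
For fixed $N$, $H_{n,N}$ is a linear combination of the $h_{N,j}$ with $O_P(1)$ coefficients. So Lemma~\ref{l:fin} applies with $h=H_{n,N}-b$, uniformly over bounded $b$.

Let $\tilde s_n=s_n+H_{n,N}$ and fix $\eps\in(0,1)$. Call a sample point \emph{bad} if $|\hat s_n-\tilde s_n|>\eps$ there, and $\hat s_n,\tilde s_n$ are neither both above $L$ nor both below $-L$. At any other point, $\one\{\hat s_n\ge b\}$ and $\one\{\tilde s_n\ge b\}$ can differ only if $b-\eps\le\tilde s_n<b+\eps$. Put $W_n=\sqrt nP_n[G;\text{bad}]$. Lemma~\ref{l:fin} with $g=G$ gives
\begin{equation}\label{e:swap}
\sup_{|b|\le L}\sqrt nP_n\big[G\,|\one\{\hat s_n\ge b\}-\one\{\tilde s_n\ge b\}|\big]\le W_n+2\eps\,\nu G+o_P(1).
\end{equation}

By exchangeability, $EW_n=\sqrt nP(G\pi_n)$, where $\pi_n(z)$ is the probability that $Z_1$ is bad given $Z_1=z$. Fix $M>2L$ and split the integral at $|s_n|=M$.

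If $|s_n(z)|>M$, a bad point has $|\hat s_n-s_n|>|s_n|/2$ or $|H_{n,N}|>|s_n|/2$. Since $k_N$ is bounded, (F3) gives $E_zH_{n,N}(z)^2\le C\kappa^2$ for all large $n$, with $C$ independent of $N$. By Lemma~\ref{l:lin}(b) and Chebyshev's inequality, $\pi_n\le C\kappa^2/s_n^2$. By \eqref{e:strip}, these points contribute at most
\[
C\sum_{j\ge0}(2^jM)^{-2}\sqrt nP[V;|s_n|\le2^{j+1}M]\le C/M.
\]

For the remaining points use Markov's inequality, Lemma~\ref{l:lin}(c), and (F3) for the function $(k-k_N)(z,\cdot)$. For every $\eta>0$ and all large $n$, they give
\[
\pi_n\le\eps^{-1}\big(r_\eta+2\sigma_N+\eta\kappa^2\big).
\]
The right side times $G$ is a test function. Apply \eqref{e:strip} with $J=[-M,M]$ and let $\eta\downarrow0$. Altogether,
\[
\limsup_nEW_n\le C/M+4M\eps^{-1}\nu(G\sigma_N).
\]

Choose $M$, and then $N$, so that this bound and \eqref{e:tail} are both at most $\eps^2$. By Markov's inequality, \eqref{e:swap} and Lemma~\ref{l:fin}, the uniform error in the statement exceeds $(3+2\nu G)\eps$ with probability at most $2\eps+o(1)$. Since $\eps$ is arbitrary, the lemma follows.
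\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:clt}]
We first check that $\{I_t:t\in T\}$ is Donsker. By Lemma~\ref{l:lin}(a), $k(\cdot,Z)$ is a centred random element of the separable Hilbert space $L^2(G\,d\nu)$, with expected squared norm at most $C\nu V$. The number $\nu(g\,k(\cdot,Z))$ is its inner product with $g/G$, and $|g/G|\le1$ for $g\in\cG$. By the central limit theorem in Hilbert space, the functions $z'\mapsto\nu(g\,k(\cdot,z'))$, $g\in\cG$, form a Donsker class. So do the functions $g\one_A$, by (F1). Each $I_t$ is a combination of a fixed number of these functions and a constant, with coefficients bounded in $t\in T$. This proves the claim. Note that $PI_t=0$.

(a) Put $b_n=(\Gn\one_A+\nu H_n)/\nu1$, which is $O_P(1)$. Lemma~\ref{l:main} with $g=1$ gives, uniformly over bounded $b$,
\[
\sqrt n\big(P_n(\hat s_n\ge b)-(1-\alpha)\big)=(b_n-b)\,\nu1+o_P(1).
\]
The retained fraction is $1-\alpha+O(1/n)$. So for each $\eps>0$, with probability tending to one,
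\[
\one\{\hat s_n(Z_i)\ge b_n+\eps\}\le\omega_i\le\one\{\hat s_n(Z_i)\ge b_n-\eps\}\quad\text{for all }i.
\]
By Lemma~\ref{l:main} with $g=G$, the gap between these bounds has $G$-weighted sum $\sqrt n(2\eps\,\nu G+o_P(1))$. Hence, uniformly in $g\in\cG$,
\[
\frac1{\sqrt n}\sum_i\big(\omega_i-\one_A(Z_i)\big)g(Z_i)=\nu\big(g(H_n-b_n)\big)+o_P(1).
\]
In particular, $n^{-1}\sum_i\omega_i\delta_t(Z_i)=p(t)+o_P(1)$ uniformly on $T$. Since $\mu$ is bounded on $T$ and $P[g_t;A]=0$, we also have, uniformly on $T$,
\begin{align*}
\frac1{\sqrt n}\sum_i\omega_ig_t(Z_i)&=\Gn(g_t\one_A)+\nu(g_tH_n)-\bar g_t(\Gn\one_A+\nu H_n)+o_P(1)\\
&=p(t)\,\Gn I_t+o_P(1).
\end{align*}
Dividing gives $\sqrt n(\hat\mu_n(t)-\mu(t))=\Gn I_t+o_P(1)$ uniformly on $T$. For the original sample this proves (a). For the fixed-threshold version, use Lemma~\ref{l:main} with $b=0$.

(b) The expansion holds for both samples. Write $P_n$ and $P_n^*$ for their empirical measures and subtract:
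\[
\sqrt n(\hat\mu_n^*(t)-\hat\mu_n(t))=\sqrt n(P_n^*-P_n)I_t+o_P(1)
\]
uniformly on $T$. By Markov's inequality the remainder is also conditionally negligible, in probability. The bootstrap theorem quoted in (F2) gives the conditional limit $\mathbb B$. The norm of a nonzero tight centred Gaussian element has a continuous distribution function \cite[Section 11]{DLS}, and the coverage statement follows.
\end{proof}

\subsection{Proof of Proposition 1}

The paths are $2$-Lipschitz and each $X(t)$ is uniform on $[0,1]$, so H1 and H2 hold. Every path has depth $\int_0^1\psi_0=1/4$.

Take two paths with phases $u,u'$, and let $\theta=u'-u$ modulo $1$, with $\theta\ne0$. For $s\in[0,1]$, the inequality $\Lambda(s+\theta)\le\Lambda(s)$ holds exactly on $[(1-\theta)/2,1-\theta/2]$. The integral of $\psi_0'(\Lambda(s))$ over this interval is $-\psi_0(\theta)=-\Lambda(\theta)/2$. Hence
\[
k(z,z')=\tfrac14-\tfrac12\Lambda(u'-u).
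\]
This kernel is Lipschitz, so $H_n$, viewed as a function of $u$, converges weakly in $C[0,1]$ to a stationary centred Gaussian process $B$ with positive variance. Almost surely $\lambda\{B=0\}=0$. Since $B(u+1/2)=-B(u)$, it follows that $\lambda\{B>0\}=1/2$.

The empirical law of the phases converges to $\lambda$. So the fraction of indices with $|H_n(Z_i)|\le\eta$ converges in law to $\lambda\{|B|\le\eta\}$, which tends to $0$ with $\eta$. Together with Lemma~\ref{l:lin}(c), this shows that $\{i:d_n(Z_i)\ge1/4\}$ and $\{i:H_n(Z_i)>0\}$ differ in $o_P(n)$ indices. They have $n/2+o_P(n)$ elements, so they also differ in $o_P(n)$ indices from the deepest half of the sample. By the continuous mapping theorem, both versions of $\hat\mu_n(0)$ converge in law to
\[
\Theta=2\int_0^1\Lambda(u)\one\{B(u)>0\}\,du.
\]
Let $\zeta=\int_0^1B(u)\cos(2\pi u)\,du$. Since $\int_0^1\Lambda(u)\cos(2\pi u)\,du\ne0$, the covariance $E[\zeta B(u)]$ is a positive multiple of $\cos2\pi u$. By Gaussian regression, so is $E[\zeta\one\{B(u)>0\}]$. Thus $E[\zeta\Theta]\ne0=E\zeta$, and $\Theta$ is not constant. \qed

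\subsection{Proof of Theorem 3}

By hypothesis, $(d(Z),\cO)$ has a density with respect to the product of $\lambda$ and the law of $\cO$. Multiply it by a regular conditional law of $X$ given $(d(Z),\cO)$. This gives finite measures $\nu_{b,o}$ on $\mathcal X_0$ such that
\[
P[f;d\le b]=\int_{-\infty}^b\nu_sf\,ds,\qquad \nu_sf=E\int f(x,\cO)\,\nu_{s,\cO}(dx).
\]
Let $\mathcal U$ consist of the finite unions of sets from a countable base of $\mathcal X_0$. By Lebesgue's differentiation theorem and Fubini's theorem, almost every $b$ has the following two properties, where $\eps\to0$ from either side.
\begin{enumerate}
\item[(i)] $\eps^{-1}\int_b^{b+\eps}\nu_sV\,ds\to\nu_bV<\infty$.
\item[(ii)] For almost every $o$ and all $U\in\mathcal U$, $\eps^{-1}\int_b^{b+\eps}\nu_{s,o}(U)\,ds\to\nu_{b,o}(U)$.
\end{enumerate}
Fix such a $b$. Every open set $U$ is an increasing union of members of $\mathcal U$, so the lower limit of the averages in (ii) is at least $\nu_{b,o}(U)$. Let $f\ge0$ be a test function. Apply this to the open sets $\{x:f(x,o)>y\}$, and use Fatou's lemma in $y$ and $o$:
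\[
\liminf_{\eps\to0}\frac1\eps\int_b^{b+\eps}\nu_sf\,ds\ge\nu_bf.
\]
For a general test function, apply this to $CV+f$ and $CV-f$ and use (i). It follows that $P[f;d\le\cdot\,]$ has derivative $\nu_bf$ at $b$.

Since $b\mapsto\nu_b1$ is a density of $d(Z)$, the set of $b$ where (i) or (ii) fails, or where $\nu_b=0$, is null for the law of $d(Z)$. The quantile function carries $\lambda$ to this law. So for almost every $\alpha$, the $\alpha$-quantile $\beta$ avoids that set. Finally $P(d\le\beta)=\alpha$, because there are no atoms. \qed

\subsection{Proof of Theorem 4}

We condition on lines and rays in path space, following the stratification method of \cite{DLS}. All three depths satisfy $\psi_0(u)=\psi_0(1-u)$, and $\psi_0'(u)\ge1-2u$ for $u<1/2$. We take $K=\{1/2\}$.

Let $m(t)$ be the median of $F_t$. In N1 and N2, $m=S$. In N3, $F_t$ is the law of $Y(0)+S(t)$, so $m$ obeys the same uniform and Lipschitz bounds as $S$. The set $\mathcal X_0$ consists of the curves that differ from $m$ almost everywhere. Note that N2 is a special case of N1.

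\begin{proof}[Proof of (a) and (c)]
Fix $o$ and condition on $S$. Let $\sigma(t)^2=\operatorname{Var}Y(t)$, and regard $\tilde Y=Y/\sigma$ as a Gaussian element of $L^2(o,w)$. Write its Karhunen--Lo\`eve expansion as $\sum\xi_lf_l$, with independent standard normal $\xi_l$. Then
\[
d(X,o)=\int_o\tilde\Psi_t(\tilde Y(t))\,w\,dt,\qquad \tilde\Psi_t(y)=\psi_0\big(F_t(S(t)+\sigma(t)y)\big),
\]
and the $\tilde\Psi_t$ are uniformly Lipschitz. So $d$ is Lipschitz in each $\xi_l$, and almost surely $\partial d/\partial\xi_l=\langle\tilde\Psi'(\tilde Y),f_l\rangle$.

Almost surely these derivatives do not all vanish. In N1 this is because $\langle\tilde\Psi'(\tilde Y),\tilde Y\rangle<0$. In N3 it is because $\tilde\Psi'(\tilde Y)\ne0$ and the $f_l$ span a dense subspace. A Lipschitz function on $\mathbb R$ has zero derivative almost everywhere on the preimage of a null set $E$. Conditioning on the other coordinates gives $\Pr(d\in E,\ \partial d/\partial\xi_l\ne0)=0$ for every $l$. Hence $d(X,o)$ has a density, and (a) follows from Theorem~\ref{t:ae}.

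The continuous function $d(\cdot,o)$ equals $\psi_0(1/2)>\beta$ at $m$, and $m$ lies in the support of $X$. So $\pi(o)=\Pr(d(X,o)>\beta)>0$ for every $o$. For small $\eta$, the bound $p(t)\ge\eta\{Q(t)-\Pr(\pi(\cO)<\eta)\}$ gives the first part of (c). A Gaussian element of $C[0,1]$ and a bounded, uniformly Lipschitz process both satisfy the central limit theorem in $C[0,1]$. The second part therefore follows from (F1).
\end{proof}

For (b) we work in N2 or N3, with $\gamma=1$ in N3. Write $v=X-m$. Let $\tau_l$ and $e_l$ be the positive eigenvalues, in decreasing order, and the orthonormal eigenfunctions of the covariance operator $\Gamma$ of $Y$ on $L^2[0,1]$. For $r\le1$ let $\Pi_r$ project onto the span of the $e_l$ with $\tau_l\ge r$. Its rank is at most $C/r$. Since $\Gamma$ maps $L^2$ boundedly into $C[0,1]$, we have $\|\Pi_rv\|\le Cr^{-1}\|v\|_2$. For $a\in(0,1)$ put
\[
\ell(y)=\inf\{\|y\one_E\|_2:\lambda(E)\ge a\},\qquad y\in L^2[0,1].
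\]
This functional is positively homogeneous and $1$-Lipschitz.

\begin{lemma}\label{l:gauss}
For every integer $q\ge1$,
\[
E\|v-\Pi_rv\|_2^q\le C_qr^{\gamma q/4},\qquad \Pr(\ell(v)\le\eps)\le C_{q,a}\,\eps^q.
\]
For each $r$, almost surely every function in $v+\operatorname{range}\Pi_r$ is nonzero almost everywhere.
\end{lemma}

\begin{proof}
The first $N$ eigenfunctions approximate $Y$ in mean square at least as well as step functions on $N$ equal intervals. Hence $\sum_{l>N}\tau_l\le CN^{-\gamma}$, and $E\|Y-\Pi_rY\|_2^2\le Nr+CN^{-\gamma}$. Take $N=\lceil r^{-1/2}\rceil$ and use the equivalence of Gaussian moments. In N3, $S-m$ is bounded in the Sobolev space $H^1$, which is the Cameron--Martin space of $Y$. Therefore $\|(I-\Pi_r)(S-m)\|_2\le Cr^{1/2}$. This proves the first bound.

If $\ell(v)\le\eps$, then $\lambda\{|v|\le C_a\eps\}\ge a/2$. Choose a compact set of $q$-tuples of distinct times whose complement in $[0,1]^q$ has measure at most $(a/2)^q/2$. On this set the densities of $(v(t_1),\dots,v(t_q))$ are uniformly bounded. So the measure of the tuples in it with all $|v(t_i)|\le C_a\eps$ has expectation at most $C\eps^q$. This measure is at least $(a/2)^q/2$ when $\ell(v)\le\eps$, and Markov's inequality gives the second bound.

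Let $N$ be the rank of $\Pi_r$. For distinct $t_0,\dots,t_N$, the vector $(v(t_i))_i$ has a density. It therefore almost surely avoids the proper subspace $\{(e(t_i))_i:e\in\operatorname{range}\Pi_r\}$ of $\mathbb R^{N+1}$. By Fubini's theorem, almost surely this holds for almost all tuples. Then no $v+e$ can vanish on a set of positive measure.
\end{proof}

\begin{proof}[Proof of (b)]
Since $\lambda(\cO)\ge c$, we have $w\le C$ and $E\kappa^2<\infty$. Almost surely $\psi_0(0)<d(Z)<\psi_0(1/2)$, and $d(Z)$ has no atoms by (a). So there is a $\beta$ in this open interval with $P(d\le\beta)=\alpha$. Fix $\beta_0\in(\psi_0(0),\beta)$.

\emph{Step 1: the depth decreases under dilation.} Put $\Psi_t(s)=\psi_0(F_t(m(t)+s))$. The densities of the $F_t$ are continuous, uniformly bounded, and uniformly bounded below on compact sets. Hence $|\Psi_t'|\le C$, $s\Psi_t'(s)\le0$, and $s\Psi_t'(s)\le-c_Rs^2$ for $0<|s|\le R$. Also $\Psi_t(s)\to\psi_0(0)$ as $|s|\to\infty$, uniformly in $t$.

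It follows that there are $R,a'>0$ such that $d(m+y,o)\ge\beta_0$ forces $\{t\in o:|y(t)|\le R\}$ to have $w$-mass at least $2a'$. The part of this set where $w\ge a'$ has $w$-mass at least $a'$, and hence Lebesgue measure at least $a=a'/C$. Use this $a$ in the definition of $\ell$. Then
\begin{equation}\label{e:dil}
\int_o\Psi_t'(y(t))\,y(t)\,w\,dt\le-c\,\ell(y)^2\quad\text{if }m+y\in\mathcal X_0\text{ and }d(m+y,o)\ge\beta_0.
\end{equation}

\emph{Step 2: a partition of unity.} Put $\eps_j=2^{-j}$, $r_j=\eps_j^{16/\gamma}$, $v_j=\Pi_{r_j}v$ and $\zeta_j=v-v_j$. As functions of the curve $m+v$, define
\[
\chi_j=\big(1-\chi(\ell(v_j)/\eps_j)\big)\,\chi(\|\zeta_j\|_2/\eps_j^3),\qquad
\vartheta_j=\chi_j\prod_{j_0\le i<j}(1-\chi_i)
\]
for $j\ge j_0$, where $j_0$ is a large constant. These functions are continuous. By Lemma~\ref{l:gauss}, the set
\[
B_j=\{\ell(v_j)\le4\eps_j\}\cup\{\|\zeta_j\|_2\ge\eps_j^3\}
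\]
satisfies $P(B_j)\le C_q\eps_j^q$ for every $q$. Outside $B_j$ we have $\chi_j=1$. Hence $\sum_{j\ge j_0}\vartheta_j=1$ almost surely.

\emph{Step 3: densities along rays.} Fix $j$ and write $v_j=\rho\theta$, with $\rho>0$ and $\|\theta\|_2=1$. Condition on $(\cO,S,\zeta_j,\theta)$. If $N$ is the rank of $\Pi_{r_j}$, then $\rho$ has the positive density
\[
g(\rho)\propto\rho^{N-1}\exp\Big(-\tfrac12\sum_{l\le N}\langle\rho\theta-S+m,e_l\rangle^2/\tau_l\Big).
\]
By Lemma~\ref{l:gauss}, almost surely the whole ray $x_\rho=m+\rho\theta+\zeta_j$ lies in $\mathcal X_0$. So $\Delta(\rho)=d(x_\rho,\cO)$ is continuously differentiable, by dominated convergence.

The function $\chi_j(x_\rho)$ vanishes unless $\|\zeta_j\|_2\le2\eps_j^3$, $\ell(\theta)>0$ and $\rho>\rho_0=\eps_j/\ell(\theta)$. Consider a ray with the first two properties. If $\rho\ge\rho_0$ and $\Delta(\rho)\ge\beta_0$, then \eqref{e:dil} with $y=\rho\theta+\zeta_j$ gives
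\[
\rho\Delta'(\rho)\le-c(\eps_j-2\eps_j^3)^2+C\eps_j^3\le-c'\eps_j^2,
\]
provided $j_0$ is large. So on $[\rho_0,\infty)$ the function $\Delta$ decreases strictly until it falls below $\beta_0$. This happens at a finite $\rho$, and $\Delta$ never returns to $\beta_0$. Each $b>\beta_0$ thus has at most one preimage $\rho_b\ge\rho_0$.

Let $f$ be a test function. On $(\beta_0,\infty)$, the image under $\Delta$ of the measure $(f\vartheta_j)(x_\rho,\cO)g(\rho)\,d\rho$ has density
\begin{equation}\label{e:dens}
h_j(b)=(f\vartheta_j)(x_{\rho_b},\cO)\,g(\rho_b)/|\Delta'(\rho_b)|.
\end{equation}
We read this as $0$ if there is no preimage, and on all other rays. It is continuous in $b$, because $\vartheta_j(x_{\rho_0})=0$.

\emph{Step 4: summation.} Put $\tilde G(\rho)=1+\|m+\zeta_j\|+\rho\|\theta\|$ and $U(\rho)=\rho g(\rho)\tilde G(\rho)$. Then
\[
\sup_b|h_j(b)|\le C\kappa^2\eps_j^{-2}\sup\{U(\rho):\vartheta_j(x_\rho)>0\}.
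\]
Let $j>j_0$ and $\vartheta_j(x_\rho)>0$, so that $\chi_{j-1}(x_\rho)<1$. Along the ray, $\ell(v_{j-1})$ is proportional to $\rho$ and $\|\zeta_{j-1}\|_2$ is nondecreasing. Hence $x_s\in B_{j-1}$ for all $s\in[\rho,2\rho]$, and
\[
U(\rho)\le\int_\rho^{2\rho}\Big(\frac{U(s)}\rho+|U'(s)|\Big)ds
\le\int_0^\infty\one_{B_{j-1}}(x_s)\Big(4+\Big|\frac{sg'(s)}{g(s)}\Big|\Big)\tilde G(s)g(s)\,ds.
\]
At the curve $m+v$ we have $|\rho g'/g|\le Cr_j^{-1}(1+\|v\|^2)$ and $\tilde G\le Cr_j^{-1}(1+\|v\|)$. Take expectations, and use the independence of $\cO$ and the Cauchy--Schwarz inequality:
\[
E\sup_b|h_j(b)|\le C\eps_j^{-2}r_j^{-2}P(B_{j-1})^{1/2}.
\]
This is summable in $j$, by Step 2. For $j=j_0$ the same argument without the indicator gives a finite bound.

So the image of $f\,dP$ under $d$ has the continuous density $\sum_jEh_j(b)$ on $(\beta_0,\infty)$. By \eqref{e:dens}, its value at $\beta$ has the form $\nu f$, where $\nu$ is a measure on $\mathcal Z_0$ that does not depend on $f$. Taking $f=V$ shows that $\nu V<\infty$.

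\emph{Step 5: positivity.} Almost surely $v\ne0$ almost everywhere and $\ell(v)>0$. As $s$ runs from $0$ to $\infty$, $d(m+sv,\cO)$ runs from $\psi_0(1/2)$ to $\psi_0(0)$. Choose $0<s_1<s_2$ at which it is above and below $\beta$, respectively. By the Borel--Cantelli lemma, $\|\zeta_j\|_2<\eps_j^3$ for all large $j$. Also $d(\cdot,\cO)$ is Lipschitz for $\|\cdot\|_2$. So for all large $j$, the segment $\{m+sv_j+\zeta_j:s_1\le s\le s_2\}$ crosses depth $\beta$, and $\chi_j=1$ on it.

For some fixed $j$ this event has positive probability. Repeat Step 3, and the bound of Step 4 without the indicator, with $\chi_j$ in place of $f\vartheta_j$. This shows that $P[\chi_j;d\le\cdot\,]$ has a positive derivative at $\beta$. That derivative is $\nu\chi_j$. Hence $\nu\ne0$, and $\alpha$ is regular.
\end{proof}

\end{document}
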